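\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\nout}{n_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Fit}{Fit}

\begin{document}

\title{A Matrix Huber Loss for Robust Reduced Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

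\begin{abstract}
We construct a convex loss for regression with $q$ responses that withstands adversarial outliers and correlated heavy-tailed noise, without the factor $\sqrt q$ paid by the entrywise Huber loss. Its gradient is the Euclidean projection onto an explicit convex set, and we prove that this projection is an outlier filter. If an $n\times q$ residual matrix has small operator norm once some $k$ rows are deleted, then the projection changes at most $2k$ rows and returns a matrix whose operator norm is larger by a factor of at most order $\log^{3/2}n$. No convex set can avoid a logarithmic factor. As a consequence, guarantees for least squares with a convex penalty carry over to contaminated data. For sparse reduced rank regression with $(1+\delta)$th moments, we obtain error bounds in which the sparsity, the number of outliers and the logarithm of the inverse failure probability enter additively. Without sparsity, the estimator is minimax optimal in operator norm up to logarithmic factors, for well-spread designs and finite variance.
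\end{abstract}

\section{Introduction}

Structured regression models are routinely fitted by adding a convex penalty to the squared error loss. When there is one response, outliers and heavy tails have an equally routine remedy, which is to use the loss of Huber (1964) instead. The program remains convex and the penalty is left alone. The estimator is nearly optimal both under weak moment assumptions (Sun et al., 2020) and under adversarial contamination of the responses (Dalalyan and Thompson, 2019). No remedy with all of these properties has been available when the number $q$ of responses is large.

In reduced rank regression, She and Chen (2017) add a row-sparse matrix of mean shifts to the model. Their program is non-convex, and their oracle bound charges each outlying row for all $q$ of its coordinates. Tan, Sun and Witten (2018) apply the Huber loss to each entry of the residual matrix, and penalize the nuclear and $\ell_1$ norms of the coefficients. Their program is convex and works in high dimensions, but it does not notice an observation that is moderately wrong in every coordinate. A fraction $\epsilon$ of such observations moves the estimator by order $\epsilon\sqrt q$, however it is tuned (Proposition~\ref{prop:entry}). The geometric median, which applies a robust loss to whole rows, has the same defect (Lai et al., 2016). The truncation estimators of Fan et al.\ (2021) and Li and Wang (2023) nearly attain the Gaussian rate, but assume more than two moments and no contamination.

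The factor $\sqrt q$ can be removed by methods of a different kind. One is regression depth (Gao, 2020), for which no efficient algorithm is known. For estimating a mean, there are efficient algorithms that search for directions of excessive variance and discard the observations responsible (Diakonikolas et al., 2016, 2020; Cherapanamjeri et al., 2022). When such a filter is applied to gradients (Prasad et al., 2020), it treats a $p\times q$ coefficient matrix as an unstructured vector of length $pq$. These filters do not minimize a convex function of the residuals, so one cannot simply add a penalty to them. This leads to the question studied here: can a convex loss do the work of a filter?

In this paper, we show that it can. We define a \emph{matrix Huber loss} with one robustification parameter, and prove that its gradient bounds the operator norm of the residuals while changing at most twice as many rows as there are outliers (Theorem~\ref{thm:filter}). This statement is deterministic, does not involve $q$, and needs no incoherence condition. We know of no earlier convex loss with this property. It follows that, under a stability condition on least squares, the penalized estimator is \emph{exactly} a penalized least squares estimator for data in which the outliers have been replaced by a small perturbation (Theorem~\ref{thm:transfer}).

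We then derive rates of convergence. Suppose that the coefficient matrix has rank $r$ and $s$ nonzero entries, that the noise has a bounded $(1+\delta)$th moment in every direction, and that $\nout$ rows of the response are arbitrary. With the penalty of Tan, Sun and Witten (2018), the Frobenius error is at most
\begin{equation}\label{eq:headline}
\sqrt r\,\left(\frac{s/r+q+\nout+t}{n}\right)^{\delta/(1+\delta)}
\end{equation}
with probability $1-7e^{-t}$, up to logarithmic factors and under conditions on the design that allow $p\gg n$ (Theorem~\ref{thm:sparse}). We also give an operator norm bound for dense coefficients (Theorem~\ref{thm:dense}), and a Gaussian width bound for arbitrary convex constraints (Theorem~\ref{thm:random}).

Tan, Sun and Witten (2018) end by asking how tail robustness is related to worst-case robustness. For means, a common sufficient condition for the two was found by Diakonikolas et al.\ (2020) and Hopkins et al.\ (2020), and black-box reductions were studied by Cherapanamjeri and Lee (2024). In our setting the connection is supplied by Lemma~\ref{lem:tail}, which writes heavy-tailed noise as a well-behaved matrix plus a few outlying rows. This is why $t$ and $\nout$ are interchangeable in \eqref{eq:headline}.

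\medskip
\noindent\textbf{Notation:} The $i$th row of a matrix $M$, viewed as a column vector, is $M_i$, and $M_S$ is the submatrix with rows in $S$. The operator, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|M\|_\op$, $\|M\|_\rF$, $\|M\|_*$ and $\|M\|_{1,1}$. We set $\|M\|_{2,1}=\sum_i\|M_i\|_2$ and write $\|M\|_{2,0}$ for the number of nonzero rows. The dual of a norm $\cR$ is $\cR^*$, and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is a vector of independent random signs. The constants $c$, $C$ and those hidden in $\lesssim$ are universal. Throughout, $n\ge3$ and $J=\lceil\log_2 n\rceil$.

\section{Matrix Huber Regression}

\subsection{Formulation}

We observe covariates $X\in\RR^{n\times p}$ and responses
\begin{equation}\label{eq:model}
Y=XA^*+E+O\in\RR^{n\times q},
\end{equation}
where $A^*\in\RR^{p\times q}$ is unknown and $E$ is random noise. The matrix $O$ has few nonzero rows. Their positions and values are arbitrary, and may depend on $X$, $A^*$ and $E$. We first record why the entrywise Huber loss does not suffice.

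\begin{proposition}\label{prop:entry}
Let $X$ be a column of ones, let $A^*=(1,\dots,1)$, and let $E$ consist of independent random signs. Replace the first $\epsilon n$ rows of $Y$ by $(-1,\dots,-1)$, where $0<\epsilon<1$. With probability at least $1/2$, every minimizer $\widehat A$ of the entrywise Huber loss plus $\lambda(\|A\|_*+\gamma\|A\|_{1,1})$ satisfies $\|\widehat A-A^*\|_\rF\ge\epsilon\sqrt q/6$, for every robustification parameter and all $\lambda,\gamma\ge0$.
\end{proposition}

The entrywise Huber loss of a residual matrix $R$ equals $\min_Z\{\|R-Z\|_\rF^2/2+\tau\|Z\|_{1,1}\}$, where $Z$ is a mean shift (She and Owen, 2011). We keep this form and change the norm on $Z$.

\begin{definition}[Matrix Huber Loss]\label{def:loss}
For $\tau>0$ and $R\in\RR^{n\times q}$, let
\[
\cL_\tau(R)=\min_{Z}\Big\{\frac12\|R-Z\|_\rF^2+\tau\sum_{j=0}^J\|Z\|_{(j)}\Big\},\qquad
\|Z\|_{(j)}=\min_U\big\{\|U\|_*+2^{-j/2}\|Z-U\|_{2,1}\big\}.
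\]
\end{definition}

Each $\|\cdot\|_{(j)}$ is the objective of outlier pursuit (Xu et al., 2012). Here it is placed on the mean shift and summed over all dyadic weights. For a single response, Thompson (2020) uses a related multiscale penalty, the sorted $\ell_1$ norm of the mean shift.

The norm $\tau\|\cdot\|_{(j)}$ is the support function of
\[
K_j=\big\{\Psi\in\RR^{n\times q}:\ \|\Psi\|_\op\le\tau,\ \max_i\|\Psi_i\|_2\le b_j\big\},\qquad b_j=2^{-j/2}\tau .
\]
By Moreau's decomposition, $\cL_\tau$ is convex and differentiable, and its gradient $\psi_\tau(R)$ is the Euclidean projection of $R$ onto the Minkowski sum $K=K_0+\dots+K_J$. Given a convex penalty $\cP$, we estimate $A^*$ by solving
\begin{equation}\label{eq:est}
\underset{A\in\RR^{p\times q}}{\mathrm{minimize}}\ \big\{\cL_\tau(Y-XA)+\cP(A)\big\}.
\end{equation}

The sum over $j$ has the following purpose. A bound on the operator norm limits the joint influence of the outliers. However, large outliers can use up this bound along some subspace, and the good observations then have no influence there. The row constraint in $K_j$ keeps this subspace small. The good observations are therefore short within it, and they fit into $K_{j+1}$.

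\subsection{Algorithm}

When $\cP$ is a combination of $\|A\|_*$ and $\|A\|_{1,1}$, problem \eqref{eq:est} is a semidefinite program of polynomial size. It can also be solved by the alternating direction method of multipliers. Let $z=(A,Z,U_0,\dots,U_J)$ and
\[
Qz=(XA+Z,\ A,\ A,\ U_0,\dots,U_J,\ Z-U_0,\dots,Z-U_J).
\]
The objective is $F(Qz)$, where $F$ is a sum of functions of the separate blocks. For a fixed $\nu>0$, iterate
\[
z\leftarrow(Q^\T Q)^{-1}Q^\T(\Omega+B),\qquad
\Omega\leftarrow\mathrm{prox}_{F/\nu}(Qz-B),\qquad
B\leftarrow B+\Omega-Qz .
\]
The proximal step consists of $J+2$ singular value thresholdings and elementary operations on rows and entries. Since $Q$ is injective, the iterates converge to a solution (Eckstein and Bertsekas, 1992).

\section{Statistical Theory}

\subsection{Worst-Case Robustness}

Our main result concerns the gradient of the loss.

\begin{theorem}\label{thm:filter}
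Let $R=G+O\in\RR^{n\times q}$, where $\|G\|_\op\le\tau/(2\sqrt J)$ and $\|O\|_{2,0}\le k$. Then
\[
\|R-\psi_\tau(R)\|_{2,0}\le 2k\qquad\text{and}\qquad\|\psi_\tau(R)\|_\op\le(J+1)\tau .
\]
\end{theorem}

The map $\psi_\tau$ does not depend on $k$, and as a projection it is $1$-Lipschitz. The two operator norm bounds in Theorem~\ref{thm:filter} differ by a factor of order $\log^{3/2}n$. Some power of the logarithm is necessary, already when $q=1$.

\begin{proposition}\label{prop:log}
Let $K'\subset\RR^n$ be compact and convex. Suppose that, for every $k\ge0$, projection onto $K'$ changes at most $2k$ entries of $G+O$ whenever $\|G\|_2\le1$ and $O$ has at most $k$ nonzero entries. Then $K'$ contains a vector of norm at least $c\sqrt{\log n}$.
\end{proposition}

We now compare \eqref{eq:est} with least squares. Let $\cP$ be a finite convex function such that $\|Y'-XA\|_\rF^2/2+\cP(A)$ has a minimizer for every $Y'$; any norm qualifies. We call such a minimizer a \emph{least squares solution for $Y'$}. All of them have the same fitted matrix, which we denote by $\Fit(Y')$.

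\begin{theorem}\label{thm:transfer}
Let $Y=XA^*+G+O$ with $\|G\|_\op\le a$ and $\|O\|_{2,0}\le k$. Let $\tau=4a\sqrt J$ and
\[
\cW=\{W\in\RR^{n\times q}:\ \|W\|_{2,0}\le3k,\ \|W\|_\op\le(J+2)\tau\}.
\]
Suppose that
\begin{equation}\label{eq:stable}
\|\Fit(XA^*+G+W)-XA^*\|_\op<a\qquad\text{for all }W\in\cW .
\end{equation}
Then \eqref{eq:est} has a solution, and every solution is a least squares solution for $XA^*+G+W$, for some $W\in\cW$.
\end{theorem}

Assumption \eqref{eq:stable} asks that the error of the least squares fit be smaller than the bound on the noise itself. Any property of penalized least squares that survives the perturbations in $\cW$ then holds for \eqref{eq:est}, however large the outliers are. When $k=0$, the two estimators coincide.

\subsection{Tail Robustness}

\begin{condition}[Directional Moment Condition]\label{cond:moment}
The rows of $E$ are independent with mean zero. For some $\delta\in(0,1]$, $\sigma>0$ and $q_0>0$, and for all $i$,
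\[
\sup_{\|v\|_2=1}\EE|\langle E_i,v\rangle|^{1+\delta}\le\sigma^{1+\delta},\qquad
\EE\|E_i\|_2^{1+\delta}\le2(\sigma\sqrt{q_0})^{1+\delta}.
\]
\end{condition}

The first inequality implies the second with $q_0=q$; see \eqref{eq:Mmoment} below. If $\delta=1$ and the rows have covariance matrix $\Sigma_E$, one may take $\sigma^2=\|\Sigma_E\|_\op$ and $q_0=\tr(\Sigma_E)/\|\Sigma_E\|_\op$. The entries of a row may be dependent, and the rows need not be identically distributed. We treat $X$ as fixed, and relate it to the penalty as follows.

\begin{definition}[Admissible Norm]\label{def:adm}
A norm $\cR$ on $\RR^{p\times q}$ is \emph{admissible at level $m$} if
\begin{enumerate}
\item[(i)] $\|X_S\Delta\|_*\le\cR(\Delta)$ for all $\Delta$ and all $|S|\le m$;
\item[(ii)] $\EE\,\cR^*\big(X^\T\diag(\varepsilon)W\big)\le\|W\|_\op$ for all fixed $W\in\RR^{n\times q}$.
\end{enumerate}
\end{definition}

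By splitting the nonzero rows of $W$ into groups of size $m$, part (i) gives
\begin{equation}\label{eq:dual}
\cR^*(X^\T W)\le\big\lceil\|W\|_{2,0}/m\big\rceil\,\|W\|_\op .
\end{equation}

\begin{lemma}\label{lem:tail}
Assume Condition~\ref{cond:moment}. Let $m$ be a positive integer with $q_0\log q\le m\le n$, let $\cR$ be admissible at level $m$, and set $a_m=\sigma\sqrt m\,(n/m)^{1/(1+\delta)}$. With probability at least $1-7e^{-m}$, there is a matrix $G$ such that
\[
\|E-G\|_{2,0}\le10m,\qquad\|G\|_\op\le5a_m,\qquad\cR^*(X^\T G)\le C_0a_m,
\]
where $C_0$ is a universal constant. The first two bounds do not involve $X$ or $\cR$.
\end{lemma}

Thus, at confidence level $1-7e^{-m}$, heavy tails amount to $10m$ additional outliers. Accordingly, we take $\cP=\lambda\cR$ with
\begin{equation}\label{eq:tuning}
\tau=20\sqrt J\,a_m,\qquad\lambda=C_1J\tau,\qquad C_1=2C_0+198 .
\end{equation}
When $\delta=1$, we have $a_m=\sigma\sqrt n$, so the loss depends on neither the confidence level nor the number of outliers.

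\subsection{Rates of Convergence}

For sparse reduced rank regression we use the norm
\begin{equation}\label{eq:penalty}
\cR(A)=\rho\big(\sqrt m\,\|A\|_*+\|A\|_{1,1}\big).
\end{equation}

\begin{condition}\label{cond:design}
The norm \eqref{eq:penalty} is admissible at level $m$. Moreover, for some $\kappa>0$, we have $\|X\Delta\|_\rF^2\ge\kappa n\|\Delta\|_\rF^2$ whenever $\|\Delta\|_{1,1}\le10\sqrt{rm}\,\|\Delta\|_\rF$.
\end{condition}

The next lemma shows that Condition~\ref{cond:design} holds for typical designs with $p\gg n$.

\begin{lemma}\label{lem:design}
Let the rows of $X$ be independent $N(0,\Sigma)$ vectors with $\kappa_0I\preceq\Sigma\preceq I$, and let $n\ge C\kappa_0^{-1}rm\log(ep)$. With probability at least $1-2/(npq)-Ce^{-cn}$, Condition~\ref{cond:design} holds with $\rho=C\log^{3/2}(npq)$ and $\kappa=\kappa_0/64$.
\end{lemma}

\begin{theorem}\label{thm:sparse}
Let $A^*$ have rank at most $r$ and at most $s$ nonzero entries, and let $m$ be a positive integer with $\max\{s/r,\,q_0\log q\}\le m\le n$. Assume Conditions~\ref{cond:moment} and~\ref{cond:design}, and that $n\ge C\kappa^{-1}\rho^2J^3rm$. Use the norm \eqref{eq:penalty} and the tuning \eqref{eq:tuning}. With probability at least $1-7e^{-m}$, simultaneously for all $O$ with $\|O\|_{2,0}\le m$, every solution of \eqref{eq:est} satisfies
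\[
\|\widehat A-A^*\|_\rF\lesssim\kappa^{-1}\rho J^{3/2}\,\sigma\sqrt r\,\Big(\frac mn\Big)^{\delta/(1+\delta)},\qquad
\|\widehat A-A^*\|_*\le10\sqrt r\,\|\widehat A-A^*\|_\rF .
\]
\end{theorem}

Taking $m$ of order $s/r+q_0\log q+\nout+t$ gives \eqref{eq:headline}. If the singular vectors of $A^*$ have $s_u$ and $s_v$ nonzero entries, we may take $s/r=s_us_v$. In that setting, Tan, Sun and Witten (2018) obtain the Frobenius rate $\sqrt{rs_us_v}\,\{\log(pq)/n\}^{\delta/(1+\delta)}$, without outliers, with probability $1-(pq)^{-1}$, and for $n\gtrsim s^2\log(pq)$. Their nuclear norm bound is larger by a factor $\sqrt{rs_us_v}$, where ours is larger by $\sqrt r$. Neither theorem contains the other, because theirs needs only entrywise moments and has no term $q_0$.

The two parts of the penalty now have separate roles. The $\ell_1$ norm dominates the random noise, as in Definition~\ref{def:adm}(ii). The nuclear norm is needed to dominate the outliers, as in Definition~\ref{def:adm}(i).

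We next drop sparsity. Suppose that $X$ has rank $p$, and let the columns of $U\in\RR^{n\times p}$ be an orthonormal basis of its column space. The largest joint leverage of $m$ observations is $h_m=\max_{|S|\le m}\|U_S\|_\op^2$.

\begin{theorem}\label{thm:dense}
Assume Condition~\ref{cond:moment}, let $m$ be an integer with $q\log(eq)\le m\le n$, and suppose that $h_m\le cJ^{-4}$. Use the norm $\cR(A)=\{2h_m\log(p+q)\}^{1/2}\|XA\|_*$ and the tuning \eqref{eq:tuning}. With probability at least $1-7e^{-m}$, simultaneously for all $O$ with $\|O\|_{2,0}\le m$, every solution of \eqref{eq:est} satisfies $\rank(\widehat A)\le\rank(A^*)$ and
\[
\frac1{\sqrt n}\|X(\widehat A-A^*)\|_\op\lesssim J^2\sigma\Big(\frac{nh_m}m\Big)^{1/2}\Big(\frac mn\Big)^{\delta/(1+\delta)} .
\]
\end{theorem}

If $A^*$ has rank $r$, bounds in the Frobenius and nuclear norms follow on multiplying by $\sqrt{2r}$ and $2r$. Consider a design with an intercept and with $h_m\lesssim(m/n)\log n$ for $m\ge p$, as is typical of Gaussian covariates. Up to logarithmic factors, the operator norm rate is then $\sigma\{(p+q+\nout+t)/n\}^{\delta/(1+\delta)}$. The required sample size is nearly linear in $p+q+\nout+t$, whatever the rank.

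For such designs the model contains mean estimation, where the terms in $q$ and $t$ are necessary (Cherapanamjeri et al., 2022). The term in $\nout$ is necessary because an adversary can erase an atom of mass $\nout/(2n)$ at distance $c\sigma(n/\nout)^{1/(1+\delta)}$. For $\delta=1$, Gaussian noise already forces a Frobenius error of order $\sigma\sqrt{r(p+q)/n}$ (Rohde and Tsybakov, 2011). Hence the operator norm bound is minimax optimal up to logarithmic factors if $\delta=1$ or $p\lesssim q+\nout+t$. So is the Frobenius bound if $\delta=1$ and $\nout+t\lesssim p+q$.

Finally, if the design is centered and independent of the noise, then the rate $n^{-1/2}$ holds for every convex constraint and without moment assumptions. For a closed convex set $\mathcal C\ni A^*$ with more than one point, let
\[
\mathcal D=\big\{(A-A^*)/\|A-A^*\|_\rF:\ A\in\mathcal C,\ A\ne A^*\big\},\qquad w=\EE\sup_{D\in\mathcal D}\langle\Gamma,D\rangle,
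\]
where $\Gamma$ is a standard Gaussian $p\times q$ matrix.

\begin{theorem}\label{thm:random}
Let $Y=XA^*+G+O$, where $q\le n$, the entries of $X$ are independent $N(0,1)$ variables, and $G$ and $O$ are fixed with $\|G\|_\op\le a$ and $\|O\|_{2,0}\le n/40$. Let $\tau=4a\sqrt J$, $t\ge1$ and $n\ge CJ^3(w^2+t)$. With probability at least $1-2e^{-t}$, every minimizer of $\cL_\tau(Y-XA)$ over $\mathcal C$ satisfies
\[
\|\widehat A-A^*\|_\rF\lesssim J^{3/2}\,\frac a{\sqrt n}\cdot\frac{w+\sqrt t}{\sqrt n}.
\]
\end{theorem}

Apart from $J^{3/2}$, this is the usual bound for constrained least squares with Gaussian noise of standard deviation $a/\sqrt n$. Under Condition~\ref{cond:moment} with $q\log(eq)\le cn$, Lemma~\ref{lem:tail} with $m=\lfloor n/800\rfloor$ gives $a\lesssim\sigma\sqrt n$ for every $\delta>0$. It also leaves room for $n/80$ outliers chosen independently of $X$.

\section{Discussion}

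We have shown that outlier filtering can be carried out by the gradient of a convex loss. In regression with many responses, robustness and structure can therefore be handled separately, the first by the loss and the second by the penalty, as they are for one response.

The results have several limitations. Only the responses are contaminated, the constants have not been optimized, and we report no numerical experiments. In the Frobenius norm, the outlier term carries a factor $\sqrt r$ that we do not claim to be necessary. The best power of $\log n$ in Theorem~\ref{thm:filter} is only known to lie between $1/2$ and $3/2$. Lastly, Theorem~\ref{thm:sparse} is informative only if $q_0\ll n$. Some restriction is to be expected, since robust sparse mean estimation is conjectured to need about $s^2$ observations in polynomial time (Brennan and Bresler, 2020). This leaves the following question open.
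\begin{quote}
\emph{Is there a tractable convex loss for which $q_0$ in Theorem~\ref{thm:sparse} can be replaced by a polynomial in the number of active responses and $\log q$?}
\end{quote}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{Conference on Learning Theory}.
\item Cherapanamjeri, Y. and Lee, D. (2024). Heavy-tailed contamination is easier than adversarial contamination. arXiv:2411.15306.
\item Cherapanamjeri, Y., Tripuraneni, N., Bartlett, P. L. and Jordan, M. I. (2022). Optimal mean estimation without a variance. \emph{Conference on Learning Theory}.
\item Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. \emph{NeurIPS}.
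\item Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. \emph{FOCS}.
\item Diakonikolas, I., Kane, D. M. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}.
\item Eckstein, J. and Bertsekas, D. (1992). On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.} \textbf{55} 293--318.
\item Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. \emph{Ann. Statist.} \textbf{49} 1239--1266.
\item Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} \textbf{26} 1139--1170.
\item Hopkins, S. B., Li, J. and Zhang, F. (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. \emph{NeurIPS}.
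\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} \textbf{35} 73--101.
\item Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} \textbf{33} 1060--1077.
\item Lai, K. A., Rao, A. B. and Vempala, S. (2016). Agnostic estimation of mean and covariance. \emph{FOCS}.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, K. and Wang, Y. (2023). Two results on low-rank heavy-tailed multiresponse regressions. arXiv:2305.13897.
\item Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} \textbf{49} 393--410.
\item Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} \textbf{62}, article 21.
\item Prasad, A., Suggala, A. S., Balakrishnan, S. and Ravikumar, P. (2020). Robust estimation via robust gradient estimation. \emph{J. R. Stat. Soc. B} \textbf{82} 601--627.
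\item Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} \textbf{11} 2241--2259.
\item Rohde, A. and Tsybakov, A. B. (2011). Estimation of high-dimensional low-rank matrices. \emph{Ann. Statist.} \textbf{39} 887--930.
\item She, Y. and Chen, K. (2017). Robust reduced-rank regression. \emph{Biometrika} \textbf{104} 633--647.
\item She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. \emph{J. Amer. Statist. Assoc.} \textbf{106} 626--639.
\item Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}.
\item Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} \textbf{115} 254--265.
\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} \textbf{81} 73--205.
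\item Tan, K. M., Sun, Q. and Witten, D. (2018). Robust sparse reduced rank regression in high dimensions. arXiv:1810.07913.
\item Thompson, P. (2020). Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. Preprint.
\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} \textbf{8} 1--230.
\item Xu, H., Caramanis, C. and Sanghavi, S. (2012). Robust PCA via outlier pursuit. \emph{IEEE Trans. Inform. Theory} \textbf{58} 3047--3064.
\end{list}}

\appendix

\section{Proofs of Theorems~\ref{thm:filter} and~\ref{thm:transfer}}

\subsection{Proof of Theorem~\ref{thm:filter}}

Write $\psi_\tau(R)=\sum_{j=0}^J\Psi^j$ with $\Psi^j\in K_j$. The operator norm bound is immediate. Let $Z=R-\psi_\tau(R)$, and let $S$ be the set of its nonzero rows. We show that $|S|\le k+|S|/2$.

\medskip\noindent\textbf{Optimality conditions.} Since $\psi_\tau(R)$ is the projection of $R$, it maximizes $\langle Z,\cdot\rangle$ over $K$. Hence $\Psi^j$ maximizes $\langle Z,\cdot\rangle$ over $K_j$. The set $K_j$ is defined by the convex constraints $\Psi^\T\Psi\preceq\tau^2I$ and $\|\Psi_i\|_2^2\le b_j^2$, which hold strictly at zero. So there are multipliers $H_j\succeq0$ and $d_{ij}\ge0$ with
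\begin{equation}\label{eq:kkt}
Z_i=H_j\Psi_i^j+d_{ij}\Psi_i^j,\qquad H_j\big\{\tau^2I-(\Psi^j)^\T\Psi^j\big\}=0,\qquad d_{ij}\big(b_j-\|\Psi_i^j\|_2\big)=0 .
\end{equation}
For $j=J$ the matrix constraint is redundant, because $nb_J^2\le\tau^2$. We omit it and take $H_J=0$. Let $P_j$ be the orthogonal projection onto the range of $H_j$.

\medskip\noindent\textbf{The multipliers have low rank.} If $i\notin S$, the inner product of the first equation in \eqref{eq:kkt} with $\Psi_i^j$ shows that $H_j\Psi_i^j=0$, so $P_j\Psi_i^j=0$. The second equation then gives
\[
\tau^2\rank(P_j)=\tr\big\{P_j(\Psi^j)^\T\Psi^j\big\}=\sum_{i\in S}\|P_j\Psi_i^j\|_2^2\le|S|\,b_j^2 .
\]
Thus $\rank(P_j)\le2^{-j}|S|$.

\medskip\noindent\textbf{A criterion for a row to be unchanged.} Suppose that $R_i=\sum_jg^j$, where $H_jg^j=0$ and $\|g^j\|_2\le b_j$ for all $j$. By \eqref{eq:kkt},
\[
\langle Z_i,g^j\rangle=d_{ij}\langle\Psi_i^j,g^j\rangle\le d_{ij}b_j\|\Psi_i^j\|_2=d_{ij}\|\Psi_i^j\|_2^2\le\langle Z_i,\Psi_i^j\rangle .
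\]
Summing over $j$ gives $\|Z_i\|_2^2=\langle Z_i,R_i-\sum_j\Psi_i^j\rangle\le0$. Hence $i\notin S$.

\medskip\noindent\textbf{Counting.} Define
\[
G^0=G(I-P_0),\qquad G^j=GP_0P_1\cdots P_{j-1}(I-P_j)\quad(1\le j\le J).
\]
The sum of these matrices telescopes, and equals $G$ because $P_J=0$. The rows of $G^j$ lie in the kernel of $H_j$. Every row of $G^0$ has norm at most $\|G\|_\op\le b_0$. For $j\ge1$,
\[
\|G^j\|_\rF^2\le\|G\|_\op^2\rank(P_{j-1})\le\frac{\tau^2}{4J}\,2^{1-j}|S|=\frac{|S|}{2J}\,b_j^2 ,
\]
so at most $|S|/(2J)$ rows of $G^j$ have norm greater than $b_j$. If $i$ is not among these rows for any $j$, and $O_i=0$, then the criterion applies with $g^j=G_i^j$. Therefore $|S|\le k+|S|/2$. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}

Let $\mathcal B=\{\Theta:\|\Theta-XA^*\|_\op\le a\}$ and $\Phi(\Theta)=\Fit\{\Theta+\psi_\tau(Y-\Theta)\}$. Monotonicity of $\partial\cP$ implies that $\Fit$ is $1$-Lipschitz, so $\Phi$ is continuous.

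For $\Theta\in\mathcal B$, we have $\|XA^*-\Theta+G\|_\op\le2a=\tau/(2\sqrt J)$, so Theorem~\ref{thm:filter} applies to $Y-\Theta$. The matrix
\[
W(\Theta)=\Theta+\psi_\tau(Y-\Theta)-XA^*-G
\]
vanishes on every row that is zero in $O$ and unchanged by $\psi_\tau$. Its operator norm is at most $(J+1)\tau+2a$. Thus $W(\Theta)\in\cW$, and by \eqref{eq:stable}, $\Phi$ maps $\mathcal B$ into its interior.

A matrix $A$ solves \eqref{eq:est} if and only if $X^\T\psi_\tau(Y-XA)\in\partial\cP(A)$. This is also the condition for $A$ to be a least squares solution for $XA+\psi_\tau(Y-XA)$. The fixed points of $\Phi$ are therefore exactly the fitted matrices of the solutions of \eqref{eq:est}. By Brouwer's theorem, there is a solution $A_0$ with $XA_0$ in the interior of $\mathcal B$.

Let $\widehat A$ be any solution. If $X\widehat A\notin\mathcal B$, the segment from $A_0$ to $\widehat A$ contains a solution whose fitted matrix is a fixed point on the boundary of $\mathcal B$. This is impossible. Hence $X\widehat A\in\mathcal B$, and the conclusion holds with $W=W(X\widehat A)$. \qed

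\section{Proof of Lemma~\ref{lem:tail}}

The first step adapts the minimax argument of Steinhardt et al.\ (2018); see also Cherapanamjeri et al.\ (2022). The last step follows the clipping argument of Lugosi and Mendelson (2021). Set $\alpha=1+\delta$, $\eta=m/n$ and $T=\sigma\eta^{-1/\alpha}$, so that $a_m^2=mT^2$.

\medskip\noindent\textbf{Truncating one row.} Let $\xi=E_i$. For $M\succeq0$ with trace one, write $\|\xi\|_M^2=\xi^\T M\xi$, and let $g\sim N(0,M)$ be independent of $\xi$. Since $\EE|N(0,1)|^\alpha\ge1/2$,
\begin{equation}\label{eq:Mmoment}
\EE\|\xi\|_M^\alpha\le2\EE|\langle\xi,g\rangle|^\alpha\le2\sigma^\alpha\EE\|g\|_2^\alpha\le2\sigma^\alpha .
\end{equation}
Let $\mathcal F$ consist of the measurable $f:\RR^q\to[0,1]$ that vanish outside the ball of radius $T\sqrt{q_0}$ and satisfy $\EE f(\xi)\ge1-4\eta$. This set is convex and weakly compact in $L^2$. By Markov's inequality it contains the indicator $f_M$ of $\{\|\xi\|_M\le T,\ \|\xi\|_2\le T\sqrt{q_0}\}$. Moreover, $\EE f_M(\xi)\|\xi\|_M^2\le2\sigma^\alpha T^{2-\alpha}=2\eta T^2$. The expression $\EE f(\xi)\|\xi\|_M^2$ is bilinear in $(f,M)$, so the minimax theorem yields one $f\in\mathcal F$ that satisfies this bound for all $M$.

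Using auxiliary randomness, independently over $i$, let $\widetilde E_i=\xi$ with probability $f(\xi)$, and $\widetilde E_i=0$ otherwise. Then
\begin{equation}\label{eq:trunc}
\PP(\widetilde E_i\ne E_i)\le4\eta,\quad\|\widetilde E_i\|_2^2\le T^2q_0,\quad\EE\widetilde E_i\widetilde E_i^\T\preceq2\eta T^2I,\quad\|\EE\widetilde E_i\|_2\le2\eta T .
\end{equation}
The last bound follows from $\EE\xi=0$ and H\"older's inequality, which give $\sigma(4\eta)^{1-1/\alpha}\le2\eta T$. By Chernoff's inequality, $\|E-\widetilde E\|_{2,0}\le8m$ with probability at least $1-e^{-m}$.

\medskip\noindent\textbf{The operator norm.} By \eqref{eq:trunc} and Lemma~\ref{lem:tropp}(a),
\[
\EE\|\widetilde E\|_\op^2\le2(e-1)mT^2+T^2q_0\log q\le5a_m^2 .
\]
Apply Lemma~\ref{lem:tal} with $k=2m$ to the set of matrices whose squared operator norm is at most $10a_m^2$. With probability at least $1-4e^{-m}$, there are $V,V'$ in this set and a set $N$ of at most $2m$ indices such that $\widetilde E_i\in\{V_i,V_i'\}$ for $i\notin N$. Let $G$ be $\widetilde E$ with the rows in $N$ set to zero. Then $G^\T G\preceq V^\T V+V'^\T V'$, so $\|G\|_\op\le5a_m$. Also $\|E-G\|_{2,0}\le10m$.

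\medskip\noindent\textbf{The dual norm.} For $\cR(\Delta)\le1$, let $z_i=\langle\widetilde E_i,\Delta^\T X_i\rangle$, and put $u=a_m/m$. Definition~\ref{def:adm}(i) gives $\|X_S\Delta\|_\rF\le1$ for $|S|=m$. Averaging over $S$ shows that $\|X\Delta\|_\rF^2\le n/m$. By \eqref{eq:trunc},
\begin{equation}\label{eq:zmom}
\sum_i\EE z_i^2\le2T^2=2ua_m,\qquad\sum_i|\EE z_i|\le2\eta T\sqrt n\,\|X\Delta\|_\rF\le2a_m .
\end{equation}
Let $h$ be $1$-Lipschitz with $h(0)=0$ and $|h|\le2u$, and let $\zeta_h=\sup_{\cR(\Delta)\le1}|\sum_i\{h(z_i)-\EE h(z_i)\}|$. Symmetrization, contraction and Definition~\ref{def:adm}(ii) give $\EE\zeta_h\le4\EE\|\widetilde E\|_\op\le9a_m$. By Lemma~\ref{lem:kr}, $\zeta_h\le Ca_m$ with probability at least $1-e^{-m}$. We use this for
\[
h_1(z)=\max\{-2u,\min(z,2u)\},\qquad h_2(z)=\min\{(|z|-u)_+,u\}.
\]
Both $|h_1(z)-z|$ and $h_2(z)$ are at most $z^2/u$. So \eqref{eq:zmom} gives $|\sum_ih_1(z_i)|\le Ca_m$ and $\sum_ih_2(z_i)\le Ca_m$, uniformly in $\Delta$. The second bound shows that $I=\{i\notin N:|z_i|>2u\}$ has at most $Cm$ elements. Now
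\[
\langle G,X\Delta\rangle=\sum_{i\notin N}z_i\le\Big|\sum_{i=1}^nh_1(z_i)\Big|+2u|N|+\sum_{i\in I}|z_i| .
\]
The last sum equals $\langle W,X\Delta\rangle$, where $W$ has rows $\pm G_i$ for $i\in I$ and zero rows elsewhere. Since $\|W\|_\op\le\|G\|_\op$, this is at most $Ca_m$ by \eqref{eq:dual}. Hence $\cR^*(X^\T G)\le C_0a_m$. The failure probabilities add up to $7e^{-m}$. \qed

\section{Proofs of Theorems~\ref{thm:sparse}--\ref{thm:random}}

Suppose that $\cR$ is admissible at level $m$, that $\|O\|_{2,0}\le m$, and that the event of Lemma~\ref{lem:tail} holds. We are then in the setting of Theorem~\ref{thm:transfer}, with outlier matrix $O+E-G$, $k=11m$ and $a=5a_m$. By \eqref{eq:dual} and \eqref{eq:tuning},
\begin{equation}\label{eq:score}
\cR^*\big\{X^\T(G+W)\big\}\le C_0a_m+33(J+2)\tau\le\lambda/2\qquad\text{for all }W\in\cW .
\end{equation}
For Theorems~\ref{thm:sparse} and~\ref{thm:dense}, it remains to bound the error $\Delta$ of a least squares solution $A^*+\Delta$ for $XA^*+G+W$, and to verify \eqref{eq:stable}. We use the identities $\lambda=4C_1J^{3/2}a$ and $a_m\sqrt m/n=\sigma(m/n)^{\delta/(1+\delta)}$.

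\subsection{Proof of Theorem~\ref{thm:sparse}}

Let $\Delta''$ be obtained by projecting $\Delta$ off the column and row spaces of $A^*$, and let $\Delta'=\Delta-\Delta''$. Then $\rank(\Delta')\le2r$, $\|\Delta'\|_\rF\le\|\Delta\|_\rF$ and $\|A^*+\Delta''\|_*=\|A^*\|_*+\|\Delta''\|_*$. Hence
\[
\|\Delta\|_*+\|A^*\|_*-\|A^*+\Delta\|_*\le2\|\Delta'\|_*\le2\sqrt{2r}\,\|\Delta\|_\rF .
\]
The same expression for $\|\cdot\|_{1,1}$ is at most $2\sqrt s\,\|\Delta\|_\rF$, and $s\le rm$. Comparing the least squares objective at $A^*+\Delta$ and $A^*$, and using \eqref{eq:score}, we obtain
\[
\tfrac12\|X\Delta\|_\rF^2\le\lambda\big\{\tfrac12\cR(\Delta)+\cR(A^*)-\cR(A^*+\Delta)\big\}\le\lambda\big\{5\rho\sqrt{rm}\,\|\Delta\|_\rF-\tfrac12\cR(\Delta)\big\}.
\]
It follows that $\sqrt m\|\Delta\|_*+\|\Delta\|_{1,1}\le10\sqrt{rm}\,\|\Delta\|_\rF$, which includes the nuclear norm bound. Condition~\ref{cond:design} now gives
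\[
\sqrt{\kappa n}\,\|\Delta\|_\rF\le\|X\Delta\|_\rF\le10\lambda\rho\sqrt{rm/(\kappa n)} .
\]
This is the Frobenius bound. By the assumption on $n$, the right side is less than $a$, so \eqref{eq:stable} holds. \qed

\subsection{Proof of Theorem~\ref{thm:dense}}

Take $q_0=q$ and put $\rho=\{2h_m\log(p+q)\}^{1/2}$, so that $\cR^*(X^\T W)=\|U^\T W\|_\op/\rho$. Part (i) of admissibility holds because $X_S\Delta=U_SU^\T X\Delta$ and $\rho\ge\sqrt{h_m}$.

For part (ii), let $\|W\|_\op\le1$. The numbers $\|W_i\|_2^2$ lie in $[0,1]$ and sum to at most $q\le m$. They therefore form a convex combination of indicators of sets of size at most $m$, and $\sum_i\|W_i\|_2^2\,U_iU_i^\T\preceq h_mI$. Also $\sum_i\|U_i\|_2^2\,W_iW_i^\T\preceq h_mI$. Lemma~\ref{lem:tropp}(b) gives $\EE\|\sum_i\varepsilon_iU_iW_i^\T\|_\op\le\rho$, as required.

The least squares fit is obtained by soft-thresholding the singular values of $XA^*+UU^\T(G+W)$ at level $\lambda\rho$. By \eqref{eq:score}, the second summand has operator norm at most $\lambda\rho/2$. By Weyl's inequality the fit has rank at most $\rank(A^*)$, and $\|X\Delta\|_\op\le3\lambda\rho/2\lesssim J^2\sqrt{h_m}\,a$. This is the stated bound, and it is less than $a$ when $h_m\le cJ^{-4}$. \qed

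\subsection{Proof of Theorem~\ref{thm:random}}

Let $R=G+O$. For fixed $W$, the Sudakov--Fernique inequality gives
\begin{equation}\label{eq:sf}
\EE\sup_{D\in\mathcal D}\langle W,XD\rangle\le\|W\|_\op\,w .
\end{equation}
By Gaussian concentration, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:grad}
\sup_{D\in\mathcal D}\langle\psi_\tau(R),XD\rangle\le(J+1)\tau\big(w+\sqrt{2t}\big).
\end{equation}

We next use the small-ball method of Mendelson (2015). Let $b=1/200$ and
\[
h(z)=\min\big\{1,\ (2/b)\,\mathrm{dist}(\|z\|_2,[b,1/b])\big\}.
\]
For $\|D\|_\rF=1$, we have $\EE\exp\{-\|D^\T X_i\|_2^2/(2b^2)\}\le(1+b^{-2})^{-1/2}$, so $\PP(\|D^\T X_i\|_2\le b)\le2b$. Together with Markov's inequality, this gives $\EE h(D^\T X_i)\le2b+b^2\le1/80$. Let $\Gamma'$ be an independent standard Gaussian $n\times q$ matrix. Gaussian symmetrization, the Sudakov--Fernique inequality and \eqref{eq:sf} yield
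\[
\EE\sup_{D\in\mathcal D}\sum_i\big\{h(D^\T X_i)-\EE h(D^\T X_i)\big\}\lesssim\EE\sup_{D\in\mathcal D}\langle\Gamma',XD\rangle\le w\,\EE\|\Gamma'\|_\op\le2\sqrt n\,w .
\]
By the bounded differences inequality, with probability at least $1-e^{-t}$ we have $\sum_ih(D^\T X_i)\le n/40$ for all $D\in\mathcal D$. Then all but $n/40$ rows of $XD$ have norm in $[b/2,2/b]$.

Let $\theta=16b^{-2}(J+1)\tau(w+\sqrt{2t})/n$. The assumption on $n$ gives $2\theta\sqrt n/b\le a$. Theorem~\ref{thm:filter} therefore applies to $R-\theta XD$ with $k\le n/20$, and to $R$ with $k\le n/40$. So at least $n/2$ rows are unchanged by $\psi_\tau$ in both matrices and satisfy $\|D^\T X_i\|_2\ge b/2$. Since projections are firmly nonexpansive,
\[
\big\langle\psi_\tau(R)-\psi_\tau(R-\theta XD),\ \theta XD\big\rangle\ge\big\|\psi_\tau(R)-\psi_\tau(R-\theta XD)\big\|_\rF^2\ge n\theta^2b^2/8 .
\]
By \eqref{eq:grad}, the convex function $x\mapsto\cL_\tau(R-xXD)$ has a positive derivative at $x=\theta$, for every $D\in\mathcal D$. Every minimizer over $\mathcal C$ thus lies within distance $\theta$ of $A^*$. \qed

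\section{Proofs of Lemma~\ref{lem:design} and the Propositions}

\subsection{Proof of Lemma~\ref{lem:design}}

Applying Lemma~\ref{lem:rwy} to each column of $\Delta$ gives
\[
\|X\Delta\|_\rF/\sqrt n\ge\sqrt{\kappa_0}\,\|\Delta\|_\rF/4-9\sqrt{(\log p)/n}\,\|\Delta\|_{1,1},
\]
which proves the claim about $\kappa$. Let $L=\log(npq)$. With probability at least $1-e^{-L}$, we have $\max_{i,j}|X_{ij}|\le C\sqrt L$. If $\|W\|_\op\le1$, each entry of $X^\T\diag(\varepsilon)W$ is then a Rademacher sum with variance at most $CL$. The expected largest absolute entry is at most $CL$, which proves part (ii) of admissibility.

For part (i), let $\mathcal T=\{\Delta:\sqrt m\|\Delta\|_*+\|\Delta\|_{1,1}\le1\}$. This set has Gaussian width at most $C\sqrt L$. By Sudakov's inequality, it has $2^{-\ell}$-nets $\mathcal T_\ell\subset\mathcal T$ in Frobenius norm with $\log|\mathcal T_\ell|\le C4^\ell L$, and we may take $\mathcal T_0=\{0\}$. Call the difference $D$ of the approximations of some $\Delta\in\mathcal T$ at levels $\ell$ and $\ell-1$ a link at level $\ell$. Then
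\[
\|D\|_*\le2/\sqrt m,\qquad\|D\|_\rF\le\min\{3\cdot2^{-\ell},\ 2/\sqrt m\}.
\]
For fixed $D$ and $|S|=m$, the singular value decomposition of $D$ shows that $\EE\|X_SD\|_*\le\sqrt m\|D\|_*\le2$. Moreover, $\|X_SD\|_*$ is a $\|D\|_\rF$-Lipschitz function of a standard Gaussian matrix. Take a union bound over the levels, the links and the at most $n^m$ sets $S$. With probability at least $1-e^{-L}$, all of them satisfy
\[
\|X_SD\|_*\le2+C\sqrt{(4^\ell+m)L}\,\|D\|_\rF\le C\sqrt L .
\]
Stop at a level $\ell_*\le CL$ with $2^{-\ell_*}\|X\|_\rF\le1$. The remainder contributes at most one, so $\|X_S\Delta\|_*\le CL^{3/2}$ on $\mathcal T$. \qed

\subsection{Proof of Proposition~\ref{prop:entry}}

With probability at least $1/2$, there are at least $q/2$ columns in which at most half of the uncontaminated errors equal $+1$. Let $j$ be such a column, and suppose that $\widehat A_j\ge1-\epsilon/4$. Let $\phi$ be the derivative of the scalar Huber loss. Since $\widehat A_j>0$, optimality requires $\sum_i\phi(Y_{ij}-\widehat A_j)\ge0$.

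The function $\phi$ is odd, nondecreasing, and concave on $[0,\infty)$. Each contaminated row thus contributes at most $-\phi(1)$ to the sum, and each other row at most $(E_{ij}+\epsilon/4)\phi(1)$. The sum is at most $-3\epsilon n\phi(1)/4<0$, a contradiction. Hence $\|\widehat A-A^*\|_\rF\ge(\epsilon/4)\sqrt{q/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:log}}

Let $h$ be the support function of $K'$. Choose disjoint blocks of coordinates $B_0,\dots,B_{L-1}$ with $|B_\ell|=5^\ell$ and $L\ge c\log n$. Starting from $u_0=0$, we construct $u_\ell$ supported on the first $\ell$ blocks, with $\|u_\ell\|_2^2\le\ell$ and $h(u_\ell)\ge\ell/2$.

Let $v$ be the unit vector with equal positive entries on $B_\ell$ and zeros elsewhere. Since $u_\ell$ has fewer than $5^\ell/4$ nonzero entries, the projection of $Mu_\ell+v$ agrees with $v$ on a set $B\subset B_\ell$ with $|B|\ge5^\ell/2$. Along some sequence $M\to\infty$, the set $B$ is constant and the projections converge to a point $y\in K'$. Dividing the variational inequality for the projection by $M$ shows that $\langle y,u_\ell\rangle=h(u_\ell)$. Let $u_{\ell+1}$ be $u_\ell$ plus the restriction of $v$ to $B$. Then $h(u_{\ell+1})\ge\langle y,u_{\ell+1}\rangle\ge h(u_\ell)+1/2$. Finally, $K'$ contains a vector of norm at least $h(u_L)/\|u_L\|_2\ge\sqrt L/2$. \qed

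\section{Technical Lemmas}

Symmetrization, contraction, and the Gaussian inequalities used above can be found in Ledoux and Talagrand (1991). We also use the following published results.

\begin{lemma}[Tropp, 2015, Theorems 5.1.1 and 4.1.1]\label{lem:tropp}
(a) If $M_i$ are independent positive semidefinite $q\times q$ matrices with $\|M_i\|_\op\le b$, then $\EE\|\sum_iM_i\|_\op\le(e-1)\|\sum_i\EE M_i\|_\op+b\log q$.

(b) If $M_i$ are fixed $p\times q$ matrices such that $\sum_iM_iM_i^\T$ and $\sum_iM_i^\T M_i$ have operator norm at most $v$, then $\EE\|\sum_i\varepsilon_iM_i\|_\op\le\{2v\log(p+q)\}^{1/2}$.
\end{lemma}

\begin{lemma}[Talagrand, 1995, Theorem 3.1.1]\label{lem:tal}
Let $x=(x_1,\dots,x_n)$ have independent components, and let $\mathcal A$ be a compact set with $\PP(x\in\mathcal A)\ge1/2$. With probability at least $1-4\cdot2^{-k}$, there are $y,y'\in\mathcal A$ such that $x_i\in\{y_i,y_i'\}$ for all but at most $k$ indices $i$.
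\end{lemma}

\begin{lemma}[Klein and Rio, 2005, Theorem 1.1]\label{lem:kr}
Let $x_1,\dots,x_n$ be independent, and let $\zeta=\sup_f|\sum_if_i(x_i)|$ over a separable family with $\EE f_i(x_i)=0$, $|f_i|\le b$ and $\sum_i\EE f_i(x_i)^2\le v$. Then $\PP\{\zeta>2\EE\zeta+C(\sqrt{vt}+bt)\}\le e^{-t}$ for all $t>0$.
\end{lemma}

\begin{lemma}[Raskutti et al., 2010, Theorem 1]\label{lem:rwy}
Let the rows of $X$ be independent $N(0,\Sigma)$ vectors with $\max_j\Sigma_{jj}\le1$. With probability at least $1-Ce^{-cn}$, every $v\in\RR^p$ satisfies $\|Xv\|_2/\sqrt n\ge\|\Sigma^{1/2}v\|_2/4-9\sqrt{(\log p)/n}\,\|v\|_1$.
\end{lemma}

\end{document}
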